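# Input Curvature Measures Memorization and Privacy in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks memorize part of their training data, and the standard way to measure this is to retrain without each example. Curvature with respect to the input is a much cheaper substitute that works well in experiments. Existing theory supports it only through one-sided bounds with large additive offsets. We give two-sided laws for polynomially wide ReLU networks of any depth, with no distributional assumption on the data. Gradient training leaves a cusp at each training input, and the slope of the cusp records the total gradient weight of that example. Three queries to one trained network therefore give the change in margin that retraining would produce. The answer is asymptotically exact for interpolating least squares, and correct within explicit label-independent factors for cross-entropy. This law extends to convolutional and residual networks. We then show that DP-SGD rounds the cusp. On large datasets, the expected curvature added by an example that is always clipped equals an explicit constant times the Gaussian privacy parameter, even though the example's effect on the margin tends to zero.

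## 1 Introduction

A network memorizes an example if it classifies the example correctly only because it was trained on it. Feldman (2020) made this precise with a leave-one-out score, and Feldman and Zhang (2020) estimated the score by training thousands of models. Garg et al. (2024) found that the input curvature of a single training run gives similar scores.

Ravikumar et al. (2024a) asked why. They bounded memorization by curvature, and curvature by the differential privacy parameter. Their bounds leave three questions open.

First, does curvature *measure* memorization? An upper bound does not show that examples with high curvature are memorized. The known bound also has an additive offset. With the generalization constant chosen in their appendix this offset is at least 7, while the score lies in $[-1,1]$.

Second, why is one model enough? The known bound involves the model trained *without* the example, which is the model one hopes not to train.

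Third, how much curvature does a given privacy budget allow?

We answer these questions for wide ReLU networks. A gradient step on an example moves only the units that are active on it. The update therefore has a kink along every activation boundary near that example. In a wide network these kinks add up to a cone with its tip at the example. The updates from other examples are smooth there, so a second difference separates one example's contribution from all the rest. Privacy noise displaces the boundaries after the step and rounds the tip. The curvature that remains is a ratio of sensitivity to noise, as is the privacy parameter.

Our contributions are the following.

- We derive a formula for the input curvature of a trained deep network in terms of each example's gradient history (Theorem 5.1).
- We show that the curvature of one model determines leave-one-out memorization from above and below, with an error that vanishes as the width grows (Theorem 5.2 and Corollary 5.3).
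- We extend this law to convolutional and residual architectures (Theorem 5.5).
- We bound expected curvature by the privacy parameter of DP-SGD with a vanishing offset, and we find the exact constant for one example's share (Theorem 5.6).

## 2 Preliminaries and Notation

**Data.** The training set $S$ consists of $z_j=(x_j,y_j)$ for $j=1,\dots,m$, with unit vectors $x_j\in\mathbb R^d$ and labels $y_j=\pm1$. Removing $z_i$ gives $S^{\setminus i}$. Put
$$\operatorname{dist}(x,x')=\sqrt{1-\langle x,x'\rangle^2},\qquad \gamma_i=\min_{j\ne i}\operatorname{dist}(x_i,x_j),\qquad \gamma=\min_i\gamma_i,$$
with $\gamma_1=1$ if $m=1$.

**Network.** There are $L$ hidden layers of width $N$:
$$a^0=x,\qquad u^k=W^ka^{k-1},\qquad a^k=\sqrt{2/N}\,\max(u^k,0),\qquad f(\theta,x)=W^{L+1}a^L .$$
All weights $\theta=(W^1,\dots,W^{L+1})$ are trained, and $\theta_0$ has independent standard Gaussian entries. The symbol $\nabla$ denotes the gradient in $\theta$ computed by backpropagation. The *margin* at $(x,y)$ is $yf(\theta,x)$.

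**Training.** Training lasts $T$ steps and may add noise $\sigma\xi_t$ at each step, where the $\xi_t$ are independent standard Gaussian vectors. Let $\bar\theta_t=\theta_0+\sigma\sum_{t'<t}\xi_{t'}$ be the weights reached with no data, and let $\tau=\sigma\sqrt T$. A *gradient method with budget $B\ge1$* is any algorithm whose iterates satisfy
$$\theta_t=\bar\theta_t+\sum_{t'<t}\sum_j b^{\,t}_{t',j}\,y_j\nabla f(\theta_{t'},x_j),\qquad \sum_{t',j}|b^{\,t}_{t',j}|\le B .$$
The coefficients may depend on the run in any way, so minibatches, momentum and clipping are allowed. We write $b_{t,j}=b^{\,T}_{t,j}$ and call $\alpha_i=\sum_tb_{t,i}$ the *gradient weight* of $z_i$.

The seed $\phi$ comprises the initialization, the noise and the minibatches. The run on $S^{\setminus i}$ uses the same seed and hyperparameters and omits the terms with $j=i$.

**Conventions.** Constants in $O(\cdot)$ and $\lesssim$ depend only on $L$. In particular, they do not depend on $d$. Throughout, $N$ exceeds a constant depending on $L$, and
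$$m,T\le N,\qquad \tau^2\le \frac1{2L},\qquad 0<h\le\frac1{\log N},\qquad \zeta:=B^4N^{-1/7}\le1,$$
where $h$ is the finite-difference step. "With high probability" means with probability at least $1-N^{-4L-6}$.

## 3 Background

**Memorization.** Let $M_i$ and $M_i'$ be the final margins at $z_i$ after training on $S$ and on $S^{\setminus i}$. Feldman's score is
$$\mathrm{mem}(S,i)=\Pr_\phi[M_i>0]-\Pr_\phi[M_i'>0].$$
We study the finer, per-seed quantity $\Gamma_i=M_i-M_i'$, the *margin gain*.

**Input Curvature.** A ReLU network is piecewise linear in its input, so its curvature must be measured at a positive scale. For $z=(x,y)$, fix a unit vector $v\perp x$ independently of the seed. The curvature of the negative margin is
$$\mathrm{Curv}_h(z,S)=-y\,\frac{f(\theta_T,x+hv)+f(\theta_T,x-hv)-2f(\theta_T,x)}{h^2}.$$
Summing over an orthonormal basis of $x^\perp$ gives the finite-difference trace of the input Hessian, since $f$ is linear along rays. Our results hold for each direction separately. For a cost $\ell$, we write $\mathrm{Curv}^\ell_h$ for the second difference quotient of the loss $\ell(yf(\theta_T,\cdot))$.

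**SGD and DP-SGD.** Call a cost *regular* if $-1\le\ell'\le0$ and $0\le\ell''\le1$. Binary cross-entropy is regular. DP-SGD (Abadi et al., 2016) with clipping norm $C$ is
$$\theta_{t+1}=\theta_t+\sum_{j\in I_t}b_{t,j}y_j\nabla f(\theta_t,x_j)+\sigma\xi_t,\qquad b_{t,j}=\min\Big\{-\eta\,\ell'\big(y_jf(\theta_t,x_j)\big),\frac{C}{\|\nabla f(\theta_t,x_j)\|}\Big\}.\tag{1}$$
SGD is the case $\sigma=0$, $C=\infty$. Whenever we use (1), the cost is regular and the batches $I_t$ are independent of the initialization and the noise. We also require $\eta|I_t|(L+1)\le1$ and $\eta\sum_t|I_t|\le B$.

**Differential Privacy.** For private training, let $\sigma>0$ and $C\le1$, and let the batches be independent, each containing any given index with probability $p$. The privacy parameter is
$$\mu=pC\sqrt T/\sigma .$$
For $p=1$ the algorithm is $\mu$-Gaussian differentially private (Dong et al., 2022). Under Poisson sampling, the central-limit parameter of Bu et al. (2020) is $p\sqrt{T(e^{C^2/\sigma^2}-1)}$. It is at least $\mu$, and is equivalent to $\mu$ when $\sigma\gg C$.

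**Tangent Kernel.** For standard Gaussians $u,u'$ with correlation $r$, Cho and Saul (2009) give
$$\kappa_0(r):=2\Pr[u,u'>0]=1-\frac{\arccos r}{\pi},\qquad \kappa_1(r):=2\,\mathbb E[u_+u'_+]=r\kappa_0(r)+\frac{\sqrt{1-r^2}}\pi .$$
Note that $\kappa_1'=\kappa_0$. For a weight correlation $\rho\in[0,1]$ and an input cosine $c$, set $r_1=\rho c$, $\Theta_1=c$, and
$$r_{k+1}=\rho\kappa_1(r_k),\qquad \Theta_{k+1}=\kappa_1(r_k)+\rho\kappa_0(r_k)\Theta_k,\qquad K_\rho(c)=\Theta_{L+1}.\tag{2}$$
Then $K_1$ is the neural tangent kernel (Jacot et al., 2018), and $K_1(1)=L+1$.

**Isolation.** Let $G_{jj'}=K_1(\langle x_j,x_{j'}\rangle)$. The *isolation* of $x_i$ is
$$q_i=\min\{w^\top Gw:\ w_i=1\}/G_{ii}\in[0,1].$$
It is the fraction of the squared norm of the tangent feature of $x_i$ that the other examples cannot reproduce. It depends on neither the labels nor the training run.

## 4 Related Work

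**Input Curvature** was proposed as a proxy for memorization by Garg et al. (2024), analyzed by Ravikumar et al. (2024a), and used for membership inference by Ravikumar et al. (2024b). The most recent bound we know is due to Sule et al. (2026). They control a loss-based memorization score by curvature and nearest-neighbor distance. Their bound is also one-sided, concerns the leave-one-out model, and has an offset that they bound by $O(m)$. These works apply to general learners. We restrict the model class and obtain asymptotic equalities.

**Leave-One-Out Estimates** in terms of dual coefficients are classical for kernel machines (Jaakkola and Haussler, 1999; Rippa, 1999; Vapnik and Chapelle, 2000). The linear algebra in Theorem 5.2(b,c) is of that kind. Our comparison of two SGD runs uses the nonexpansiveness argument of Hardt et al. (2016). It also uses the observation of Song et al. (2021) that clipping preserves convexity in generalized linear models. TracIn (Pruthi et al., 2020) accumulates gradient information during training. We show that the gradient weight can be read afterwards from predictions alone.

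**Wide Networks.** The ReLU tangent kernel is known to have the same diagonal singularity as the Laplace kernel (Geifman et al., 2020; Bietti and Bach, 2021; Chen and Xu, 2021). Barzilai et al. (2025) show that queries to a kernel predictor can identify its training data. The two-time kernel (2) is, up to normalization, the neural dynamical kernel that Avidan et al. (2023) derived for Langevin training. Our finite-width estimates adapt the Gaussian conditioning of Arora et al. (2019) and the sign-change count of Allen-Zhu et al. (2019). To our knowledge, the resulting laws between curvature, memorization and privacy are new.

## 5 Exact Links Between Curvature, Memorization and Privacy

We first compute the curvature of a trained network. The links to memorization and privacy then follow from two regimes of this formula.

### 5.1 Training and Input Curvature

Define
$$\Psi(h,\nu)=\frac2\pi\sum_{k=1}^L\frac{k}{\sqrt{h^2+k\nu^2}+\sqrt k\,\nu},\qquad\text{so that}\qquad \Psi(h,0)=\frac{L(L+1)}{\pi h},\quad \Psi(0,\nu)=\frac{\sum_k\sqrt k}{\pi\nu}.$$
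The *curvature score* and its error scale are
$$s_i=\frac{\pi h}{L}\,\mathrm{Curv}_h(z_i,S),\qquad E_i=\sqrt{h\log N}+\frac{B^2h}{\gamma_i}+\frac\zeta h .$$
With $h=N^{-1/14}$, any accuracy $E_i\le e$ is reached at a width polynomial in $B$, $1/\gamma_i$ and $1/e$.

**Theorem 5.1 (Training $\Rightarrow$ Cusps).** *For any gradient method with budget $B$, with high probability, for all $i$,*
$$\mathrm{Curv}_h(z_i,S)=\mathrm{Curv}^0_h(z_i)+\sum_{t<T}b_{t,i}\big(1+O(\tau^2)\big)\Psi\big(h,\sigma\sqrt{T-t}\big)+O\Big(\frac B{\gamma_i}+\frac\zeta{h^2}\Big).\tag{3}$$
*Here $\mathrm{Curv}_h^0$ is the curvature of the data-free network $\bar\theta_T$, and $|\mathrm{Curv}_h^0(z_i)|\lesssim\sqrt{(\log N)/h}+\zeta/h^2$. If $\sigma=0$, then for any cost with $|\ell''|\le1$,*
$$s_i=(L+1)\alpha_i+O(E_i),\qquad \frac{\pi h}L\,\mathrm{Curv}_h^\ell(z_i,S)=-\ell'(M_i)\,s_i+O(E_i).\tag{4}$$

*Sketch of Proof.* We linearize around the moving point $\bar\theta_t$. A step on $z_j$ at time $t$ then adds a multiple of $K_\rho(\langle x_j,\cdot\rangle)$ to the final network, where $\rho$ is the correlation of $\bar\theta_t$ and $\bar\theta_T$. This function has curvature $O(1/\gamma_i)$ at $x_i$ unless $j=i$, in which case its curvature is given by $\Psi$. Appendix A.3 contains the proof.

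**Interpreting Theorem 5.1.** Without noise, an example contributes curvature of order $1/h$ at its own input. The initialization contributes about $h^{-1/2}$, and the other examples contribute a bounded amount. By (4), loss curvature and margin curvature differ by an observable factor.

**Remark.** A non-member is an example with $b_{t,i}=0$ for all $t$. Fix the data and an SGD schedule with cross-entropy, and take $h=N^{-1/14}$. A non-member then has score $O(N^{-1/28}\sqrt{\log N})$. All margins during training are $O(B+\sqrt{\log N})$, so an example used even once has score at least $N^{-o(1)}$. Three queries thus decide membership with high probability.

### 5.2 Memorization and Input Curvature

**Theorem 5.2 (Curvature $\Leftrightarrow$ Memorization).** *Let $\sigma=0$ and $m/\gamma\le N^{1/20}$. With high probability, for all $i$,*
$$\Gamma_i=\chi_i\,s_i+O(E_i),$$
*where $\chi_i$ is as follows.*

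*(a) For SGD with any batch order and any number of steps, $2q_i-1\le\chi_i\le1$.*

*(b) For gradient descent on $\sum_j\ell(y_jf(\theta,x_j))+\frac\lambda2\|\theta-\theta_0\|^2$ with a regular cost, $q_i\le\chi_i\le1$. Here $\eta(2m(L+1)+\lambda)\le1$, $T\ge(\log N)/(\eta\lambda)$ and $B\ge m/\lambda$.*

*(c) For gradient descent on $\frac12\sum_j(f(\theta,x_j)-y_j)^2$, we have $\chi_i=q_i$. Here $\eta=1/(2m(L+1))$ and $T\ge B=(m/\gamma)\log^2N$.*

*Sketch of Proof.* The other examples can compensate for the removal of $z_i$ only within the span of their own tangent features. The orthogonal part of the contribution of $z_i$ survives unchanged and gives the factor $q_i$. The part inside the span is controlled by nonexpansiveness in (a) and by monotonicity in (b). It vanishes in (c). Appendix A.6 contains the proof.

**Corollary 5.3 (Feldman's Score).** *Let $[\chi^-,\chi^+]$ be the range of $\chi_i$ in Theorem 5.2, and put $P_i(\chi,e)=\Pr_\phi[M_i>0]-\Pr_\phi[M_i>\chi s_i+e]$. Then for some $e=O(E_i)$,*
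$$P_i(\chi^-,-e)-\tfrac1N\ \le\ \mathrm{mem}(S,i)\ \le\ P_i(\chi^+,e)+\tfrac1N .$$

Both bounds involve only the model trained on $S$. The next lemma describes the factor $q_i$.

**Lemma 5.4 (Isolation and Distance).** *If $\gamma>0$, then $\lambda_{\min}(G)\gtrsim\gamma/\sqrt{\log 2m}$ and $q_i\gtrsim\gamma_i/\sqrt{\log(2m/\gamma)}$. If the inputs have nonnegative inner products, then also $q_i\lesssim\gamma_i$.*

**Interpreting Theorem 5.2.** Up to the error term, an example is memorized exactly when its margin is positive and smaller than $\chi_i$ times its curvature score. The upper bound $\Gamma_i\le s_i+O(E_i)$ in (a) and (b) has a constant that depends only on depth. That constant is attained when $m=1$.

In (c), the loss and its gradient tend to zero at every training point, so neither distinguishes one example from another. Curvature still recovers every leave-one-out prediction. For nonnegative inputs, Lemma 5.4 says that the margin gain is the curvature score times the nearest-neighbor distance, up to the square root of a logarithm.

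The lower bounds in (b) and (c) have a positive factor for every dataset with $\gamma>0$. The one in (a) needs $q_i>1/2$, which holds for every such dataset at sufficient depth. Indeed, $K_1(c)/(L+1)\to1/4$ as $L\to\infty$ for each $c<1$ (Huang et al., 2020). Hence $G/(L+1)\to\frac34I+\frac14\mathbf 1\mathbf 1^\top$ and $\liminf q_i\ge3/4$. In deep networks, curvature therefore gives the margin gain of SGD within a factor $2+o(1)$, however early training stops.

**Convolutional and Residual Networks.** A *weight-shared network* is a fixed finite circuit with three kinds of nodes.

- A *patch* $s$ holds a subvector $a_s$ of $x$.
- A *site* $s$ holds $u_s=\sum_eA_{se}w_e\in\mathbb R^N$ and $a_s=\sqrt{2/N}\max(u_s,0)$, with fixed $A_{se}\ge0$.
- A *product* $e$ holds $w_e=W^{k(e)}a_{s(e)}$, where $s(e)$ is a patch or a site.

Each matrix $W^k$ acts only on patches or only on sites, and the vectors it multiplies depend only on earlier matrices. The last matrix is a row vector, and $f$ is a fixed nonnegative combination of its products. Every site has a path to the output. This class includes convolutions, average pooling, parallel branches and pre-activation residual blocks.

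Call $S$ *generic* if its inputs have nonnegative entries, the variables $u_s(x_j)$ have positive variance in the infinite-width limit, and no two of these variables have correlation one. We also require that the direction $v$ at $x_i$ is not parallel to $x_i$ on the receptive field of some first-layer site. Let $K$ be the limiting tangent kernel, and define $G$ and $q_i$ from it.

**Theorem 5.5 (General Architectures).** *Fix a weight-shared network, a generic $S$ and such directions, and let constants depend on them. Then $q_i>0$. There are $c_0>0$ and numbers $\Lambda_i>0$ such that Theorem 5.2 and Corollary 5.3 hold with*
$$s_i=\frac{K(x_i,x_i)}{2\Lambda_i}\,h\,\mathrm{Curv}_h(z_i,S),\qquad \zeta=B^4N^{-c_0}\le1,\qquad E_i=B\sqrt{h\log N}+\frac\zeta h,$$
*and with $\max_jG_{jj}$ replacing $L+1$ in the step sizes. The number $\Lambda_i$ depends only on the architecture, $x_i$ and $v$.*

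*Sketch of Proof.* The kernel is a polynomial in quantities that are differentiable at $x_i$, except for those comparing a site with itself. Each of these contributes a cusp, and the cusps have the same sign. Appendix A.8 contains the proof.

### 5.3 Privacy and Input Curvature

We return to fully connected networks, now trained by DP-SGD. Let
$$U_t=\mathbb E_\phi\min\Big\{1,\frac{\eta\|\nabla\ell(y_if(\theta_t,x_i))\|}{C}\Big\},\qquad \bar U=\sum_{t<T}\frac{U_t}{2\sqrt{T(T-t)}},\qquad c_L=\frac{2\sum_{k=1}^L\sqrt k}{\pi\sqrt{L+1}} .$$
Thus $U_t$ is the expected fraction of the clipping norm used by $z_i$ at step $t$. We always have $0\le\bar U\le1$. If the gradient of $z_i$ is always clipped, then $\bar U\ge1-T^{-1/2}$.

**Theorem 5.6 (Privacy $\Rightarrow$ Low Curvature, Sharply).**

*(a) For every dataset and every example $z=(x,y)$ with $\|x\|=1$,*
$$\big|\mathbb E_\phi\mathrm{Curv}_h(z,S)\big|\ \lesssim\ \mu\sum_{j=1}^m\min\Big\{1,\frac{\tau}{\operatorname{dist}(x,x_j)}\Big\}+\frac\zeta{h^2}.$$

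*(b) For every training example,*
$$\mathbb E_\phi\big[\mathrm{Curv}_h(z_i,S)-\mathrm{Curv}_h(z_i,S^{\setminus i})\big]=\mu\Big(c_L\bar U+O\Big(\frac h\tau+\frac{B\tau}{\gamma_i}\Big)\Big)+O\Big(\frac\zeta{h^2}\Big).$$

*Sketch of Proof.* The cone created at step $t$ has expected slope $O(pC)$ and is rounded at radius $\sigma\sqrt{T-t}$. The sum of these ratios is of order $pC\sqrt T/\sigma=\mu$. For (b), a coupling shows that the curvature due to the other examples nearly cancels between the two runs. Appendix A.7 contains the proof.

**Interpreting Theorem 5.6.** Part (a) gives $O(m\mu)$, the form proposed by Ravikumar et al. (2024a), with an offset that vanishes as the width grows. It also replaces $m$ by a weighted count of the examples near $x$. The main term does not grow as $h$ decreases, in contrast to the $1/h$ growth without noise. Part (b) is an asymptotic equality, so an example that is always clipped displays the privacy parameter in its expected curvature.

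### 5.4 Privacy and Memorization

**Corollary 5.7 (Curvature Without Margin Gain).** *Under DP-SGD, $\mathbb E_\phi|\Gamma_i|\lesssim\mu\tau+\zeta$. In particular, take full batches and fix $B$, $\mu$, $C/\eta$ and $T\ge(L+1)B$. Let $\eta=B/(mT)$, $h=m^{-2}$ and $N\ge m^{30}$. If $m\to\infty$ with $m\gamma_i\to\infty$, then*
$$\mathbb E_\phi|\Gamma_i|\to0,\qquad \mathbb E_\phi\big[\mathrm{Curv}_h(z_i,S)-\mathrm{Curv}_h(z_i,S^{\setminus i})\big]=c_L\bar U\mu+o(1).$$

For the cost $\ell(u)=-u$ with $C\le\eta$, every gradient is clipped with high probability. Taking $T$ large shows that $c_L$ cannot be improved. This example also shows that the privacy link does not pass through the margin gain: the gain tends to zero while the added curvature does not.

## 6 Conclusion

In wide ReLU networks, training leaves a cusp at each example, and input curvature measures that cusp. Its slope determines memorization. Under DP-SGD, the curvature of its rounded tip is set by the privacy parameter.

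The results have limits. They concern binary classification in the regime where the data move the weights little relative to their norm, so they do not cover strong feature learning. The width exponents are far from practical values, and we report no experiments. We analyze finite differences of the Hessian trace rather than the squared-gradient estimator used in earlier experiments. Finally, the privacy law is proved for the margin curvature of fully connected networks.

## Impact Statement

The curvature score can be used to audit memorization without retraining. It can also be used to infer membership from precise model outputs, including after a single pass over the data.

## References

- Abadi, Chu, Goodfellow, McMahan, Mironov, Talwar, Zhang. Deep learning with differential privacy. CCS, 2016.
- Allen-Zhu, Li, Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
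- Arora, Du, Hu, Li, Salakhutdinov, Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- Avidan, Li, Sompolinsky. Connecting NTK and NNGP. arXiv:2309.04522, 2023.
- Barzilai et al. Querying kernel methods suffices for reconstructing their training data. arXiv:2505.19019, 2025.
- Bietti, Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- Bu, Dong, Long, Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.
- Chen, Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- Cho, Saul. Kernel methods for deep learning. NeurIPS, 2009.
- Dong, Roth, Su. Gaussian differential privacy. JRSS B, 2022.
- Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.
- Feldman, Zhang. What neural networks memorize and why. NeurIPS, 2020.
- Garg, Ravikumar, Roy. Memorization through the lens of curvature of loss function around samples. ICML, 2024.
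- Geifman, Yadav, Kasten, Galun, Jacobs, Basri. On the similarity between the Laplace and neural tangent kernels. NeurIPS, 2020.
- Hardt, Recht, Singer. Train faster, generalize better. ICML, 2016.
- Huang, Wang, Tao, Zhao. Why do deep residual networks generalize better than deep feedforward networks? NeurIPS, 2020.
- Jaakkola, Haussler. Probabilistic kernel regression models. AISTATS, 1999.
- Jacot, Gabriel, Hongler. Neural tangent kernel. NeurIPS, 2018.
- Oymak, Soltanolkotabi. Toward moderate overparameterization. IEEE JSAIT, 2020.
- Pruthi, Liu, Kale, Sundararajan. Estimating training data influence by tracing gradient descent. NeurIPS, 2020.
- Ravikumar, Soufleri, Hashemi, Roy. Unveiling privacy, memorization, and input curvature links. ICML, 2024a.
- Ravikumar, Soufleri, Roy. Curvature clues. NeurIPS, 2024b.
- Rippa. An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. Adv. Comput. Math., 1999.
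- Song, Steinke, Thakkar, Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
- Sule, Yu, Shin, Liu, Hashemi, Schaeffer. Loss curvature as a sampling-free proxy for memorization in diffusion models. arXiv:2610.19042, 2026.
- Vapnik, Chapelle. Bounds on error expectation for support vector machines. Neural Computation, 2000.

## A Proofs

Put $\varepsilon=BN^{-1/7}$, so that $B^3\varepsilon=\zeta$ and $\varepsilon\le N^{-3/28}$. Put $\iota=\sqrt{(\log N)/N}$.

### A.1 The Network Near a Gaussian Point

Let $D^k=\operatorname{diag}(\mathbf 1[u^k>0])$. Backpropagation sets
$$\delta^{L+1}=1,\qquad g^k=(W^{k+1})^\top\delta^{k+1},\qquad \delta^k=\sqrt{2/N}\,D^kg^k .$$
The block of $\nabla f$ belonging to $W^k$ is $\delta^k(a^{k-1})^\top$.

**Lemma A.1.** *Let the coordinates of $(\theta,\theta')$ be independent pairs of standard Gaussians with correlation $\rho$. Let $x,x'$ be unit vectors with cosine $c$, and let $R=O(B)$. Primes denote quantities at $(\theta',x')$. For any fixed $A$, with constants depending also on $A$, the following hold with probability at least $1-N^{-A}$.*

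*(i) $\langle a^L,a'^L\rangle=\kappa_1(r_L)+O(\iota)$ and $\langle\nabla f,\nabla f'\rangle=K_\rho(c)+O(N^{-1/5})$.*

*(ii) For all $\|\Delta\|\le R$,*
$$\|\nabla f(\theta+\Delta,x)-\nabla f(\theta,x)\|\lesssim\varepsilon,\qquad f(\theta+\Delta,x)=f(\theta,x)+\langle\nabla f(\theta,x),\Delta\rangle+O(B\varepsilon).$$

*Proof. Forward pass.* Given the earlier layers, the coordinate pairs of $(u^k,u'^k)$ are independent centered Gaussian pairs. Their variances are $\|a^{k-1}\|^2$ and $\|a'^{k-1}\|^2$, and their covariance is $\rho\langle a^{k-1},a'^{k-1}\rangle$. The function $\kappa_1$ is Lipschitz and $\kappa_0$ is Hölder with exponent $1/2$. Bernstein's inequality and induction give
$$\|a^k\|=1+O(\iota),\qquad\langle a^k,a'^k\rangle=\kappa_1(r_k)+O(\iota),\qquad\tfrac2N\operatorname{tr}(D^kD'^k)=\kappa_0(r_k)+O(\sqrt\iota).$$
They also show that $O(N^{2/3})$ coordinates of $u^k$ have absolute value at most $N^{-1/3}$. In addition, $\|W^k\|_{\rm op}\lesssim\sqrt N$ for $k\ge2$.

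*Backward pass.* For $1\le k<L$, let $P_k$ project onto $\operatorname{span}(a^k,a'^k)$, and let $P_L=0$. Let $\mathcal F$ be generated by the two first layers and by all $W^{k+1}P_k$ and $W'^{k+1}P_k$. The hidden activations are $\mathcal F$-measurable. By Gaussian conditioning we may write
$$W^{k+1}=W^{k+1}P_k+\tilde W^{k+1}(I-P_k),$$
and likewise for $W'^{k+1}$. The pairs $(\tilde W^{k+1},\tilde W'^{k+1})$ have the original law and are independent of each other and of $\mathcal F$. The vector $\delta^{k+1}$ depends only on $\mathcal F$ and on $\tilde W^{k+2},\dots,\tilde W^{L+1}$.

We claim that
$$g^k=(\tilde W^{k+1})^\top\delta^{k+1}+e^k,\qquad\|e^k\|\lesssim\sqrt{\log N}.\tag{5}$$
Here $e^k=P_k(W^{k+1}-\tilde W^{k+1})^\top\delta^{k+1}$, so $e^L=0$. The operator norm bounds give $\|\delta^k\|\lesssim1$.

Proceed by downward induction. Let $w$ be one of the at most two vectors of an $\mathcal F$-measurable orthonormal basis for the range of $P_k$. The term $\langle\tilde W^{k+1}w,\delta^{k+1}\rangle$ is conditionally Gaussian with variance $O(1)$. Next, $\tilde w=\sqrt{2/N}D^{k+1}W^{k+1}w$ is $\mathcal F$-measurable with norm $O(1)$, and
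$$\langle W^{k+1}w,\delta^{k+1}\rangle=\langle\tilde w,g^{k+1}\rangle=\langle\tilde W^{k+2}\tilde w,\delta^{k+2}\rangle+\langle\tilde w,e^{k+1}\rangle=O(\sqrt{\log N}).$$
This proves (5).

The first term in (5) has conditionally independent Gaussian coordinates. Hence $\|g^k\|_\infty\lesssim\sqrt{\log N}$, and Bernstein's inequality gives
$$\langle\delta^k,\delta'^k\rangle=\rho\,\tfrac2N\operatorname{tr}(D^kD'^k)\,\langle\delta^{k+1},\delta'^{k+1}\rangle+O(\iota).$$
Substituting into $\langle\nabla f,\nabla f'\rangle=\sum_k\langle\delta^k,\delta'^k\rangle\langle a^{k-1},a'^{k-1}\rangle$ yields the unrolled recursion (2). This proves (i).

*Perturbation.* Hats denote quantities at $\theta+\Delta$. Induction gives $\|\hat u^k-u^k\|\lesssim R$ and $\|\hat a^k-a^k\|\lesssim R/\sqrt N$. A unit that changes sign either starts within $N^{-1/3}$ of zero or moves by at least that much. So $O(B^2N^{2/3})$ units change sign. Now
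$$\hat\delta^k-\delta^k=\sqrt{\tfrac2N}\Big[(\hat D^k-D^k)g^k+\hat D^k(W^{k+1})^\top(\hat\delta^{k+1}-\delta^{k+1})+\hat D^k(\Delta^{k+1})^\top\hat\delta^{k+1}\Big].$$
Downward induction gives $\|\hat\delta^k-\delta^k\|\lesssim BN^{-1/6}\sqrt{\log N}\lesssim\varepsilon$, which proves the gradient bound.

Along the segment from $\theta$ to $\theta+\Delta$, every preactivation is piecewise polynomial. Backpropagation therefore gives the derivative of $f$ along the segment at all but finitely many points. Integrating proves the last assertion. ∎

**The good event.** Let $X$ contain the training inputs, any further input at which curvature is evaluated, and their shifts by $\pm hv$. The entries of $\bar\theta_t$ have variance $V_t=1+\sigma^2t$. Their correlation with those of $\bar\theta_T$ is $\rho_t=\sqrt{V_t/V_T}$. The gradient is homogeneous of degree $L$ in $\theta$ and of degree one in $x$, so Lemma A.1 applies after rescaling.

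Let $\mathcal G$ be the event that the lemma holds for all pairs of times and all pairs of points in $X$, with $R=2\sqrt{L+1}\,B$. Given the hidden layers, the values of $f(\bar\theta_t,\cdot)$ on $X$ and their first and second differences are Gaussian. We include in $\mathcal G$ that each is at most $O(\sqrt{\log N})$ times its conditional standard deviation. By a union bound, $\mathcal G$ has high probability.

Write $F_t(x)=\nabla f(\bar\theta_t,x)$ and $\Delta_t=\theta_t-\bar\theta_t$. Since $V_t^L\le\sqrt e$, on $\mathcal G$ we have $1\le\|F_t(x_j)\|^2\le2(L+1)$. By induction on $t$, a run with budget $B$ has $\|\Delta_t\|\le R$. Hence, for $x\in X$,
$$\nabla f(\theta_t,x)=F_t(x)+O(\varepsilon),\qquad f(\theta_t,x)=f(\bar\theta_t,x)+\langle F_t(x),\Delta_t\rangle+O(B\varepsilon),\tag{6}$$
$$f(\theta_T,x)=f(\bar\theta_T,x)+\sum_{t,j}b_{t,j}y_j(V_tV_T)^{L/2}\|x\|K_{\rho_t}\Big(\frac{\langle x_j,x\rangle}{\|x\|}\Big)+O(B\varepsilon).\tag{7}$$
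These statements are deterministic on $\mathcal G$. They hold for the runs on $S$ and $S^{\setminus i}$ simultaneously.

### A.2 The Shape of the Kernel

**Lemma A.2.** *Let $x,x',v$ be unit vectors with $v\perp x$, and let $\nu=\sqrt{1-\rho^2}$. Put*
$$J(t)=\|x+tv\|\,K_\rho\Big(\frac{\langle x',x+tv\rangle}{\|x+tv\|}\Big),\qquad Q=-\frac{J(h)+J(-h)-2J(0)}{h^2}.$$
*(i) $J$ is $O(1)$-Lipschitz, and $|Q|\lesssim1/\max\{h,\nu,\operatorname{dist}(x,x')\}$.*

*(ii) If $x'=x$, then $Q=\Psi(h,\nu)+O(1)$.*

*Proof.* Let $w=\sqrt{1-\rho^2c^2}$, so that $w\ge\max\{\nu,\sqrt{1-c^2}\}$. Convexity gives $0\le\kappa_1(r)\le(1+r)/2$, and therefore $1-r_k^2\gtrsim w^2$. Thus $\kappa_0'(r_k)\lesssim1/w$ and $|\kappa_0''(r_k)|\lesssim1/w^3$. Differentiating (2) in $c$ gives, by induction,
$$|r_k'|\le1,\qquad|r_k''|\lesssim1/w,\qquad|\Theta_k'|\lesssim1/w,\qquad|\Theta_k''|\lesssim1/w^3.\tag{8}$$

(i) Put $t=\tan\omega$. The cosine is $c=\langle x',x\rangle\cos\omega+\langle x',v\rangle\sin\omega$. With dots for derivatives in $\omega$, we have $\ddot c=-c$ and $\dot c^2\le1-c^2\le w^2$. Direct differentiation gives
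$$J'=K_\rho\sin\omega+K_\rho'\,\dot c\cos\omega=O(1),\qquad J''=\cos^3\omega\,\big(K_\rho-cK_\rho'+\dot c^2K_\rho''\big)=O(1/w).$$
The function $J$ is continuous and $w$ vanishes for at most one $t$, so $J$ is Lipschitz. This gives $|Q|\lesssim1/h$. The bound on $J''$ gives $|Q|\lesssim1/\nu$. If $h\le\operatorname{dist}(x,x')/2$, then $w\ge\operatorname{dist}(x,x')/2$ on $[-h,h]$, which gives the third bound. Otherwise the third bound follows from the first.

(ii) Let $c\ge0$. We have $0\le\kappa_1(r)-r=\int_r^1(1-\kappa_0)\lesssim(1-r)^{3/2}$. Induction in (2) then gives
$$1-r_k^2=1-c^2+k\nu^2+O(w^3),\quad \kappa_0(r_k)=1-O(w),\quad r_k'=1-O(w),\quad\Theta_k=k-O(w).$$
Both $1-r_k^2$ and $1-c^2+k\nu^2$ are of order $w^2$, so their inverse square roots differ by $O(1)$. Inserting these estimates and (8) into
$$\Theta_{k+1}'=\kappa_0(r_k)r_k'+\frac{\rho\,r_k'\,\Theta_k}{\pi\sqrt{1-r_k^2}}+\rho\kappa_0(r_k)\Theta_k'$$
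and using $1-c\le w^2$, we obtain
$$K_\rho'(c)=\frac1\pi\sum_{k=1}^L\frac{kc}{\sqrt{1-c^2+k\nu^2}}+O(1).$$
Integrate from $c_h=(1+h^2)^{-1/2}$ to $1$. Since $\sqrt{1-c_h^2}=h+O(h^3)$,
$$K_\rho(1)-K_\rho(c_h)=\frac1\pi\sum_kk\big(\sqrt{h^2+k\nu^2}-\sqrt k\,\nu\big)+O(h^2).$$
Finally, $Q=2(K_\rho(1)-K_\rho(c_h))/h^2+O(1)=\Psi(h,\nu)+O(1)$. ∎

### A.3 Proof of Theorem 5.1

Take the second difference of (7) at $x_i$. By Lemma A.2(i), the terms with $j\ne i$ contribute $O(B/\gamma_i)$. For $j=i$, apply Lemma A.2(ii) with $\nu=\sigma\sqrt{T-t}/\sqrt{1+\tau^2}$. The function $\Psi$ is decreasing in each argument and homogeneous of degree $-1$. Replacing $\nu$ by $\sigma\sqrt{T-t}$ therefore changes it by a factor $1+O(\tau^2)$. Also $(V_tV_T)^{L/2}=1+O(\tau^2)$. This proves (3).

For the data-free network, rescale the weights to unit variance and apply Lemma A.1(i) with $\rho=1$. Since $\kappa_1(r)=r+O((1-r)^{3/2})$, any $x',x''\in\{x_i,x_i\pm hv\}$ satisfy
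$$\langle a^L(x'),a^L(x'')\rangle=\langle x',x''\rangle+O(h^3+\iota).$$
Given the hidden layers, the second difference of $f(\bar\theta_T,\cdot)$ thus has variance $O(h^3+\iota)$. Its first differences have variance $O(h^2+\iota)$. As $\sqrt{\iota\log N}\lesssim\zeta$, the bound on $\mathrm{Curv}^0_h$ follows.

Setting $\sigma=0$ and multiplying (3) by $\pi h/L$ gives the first part of (4). By (7) and Lemma A.2(i), the first differences of $f(\theta_T,\cdot)$ are $O(h\sqrt{\log N}+Bh+\zeta)$. Taylor's formula for $\ell$ gives
$$\mathrm{Curv}_h^\ell=-\ell'(M_i)\,\mathrm{Curv}_h+O(\log N+B^2+\zeta^2/h^2).$$
After multiplication by $h$, the error is $O(E_i)$. ∎

### A.4 Proof of Lemma 5.4

We use Hadamard powers, as in Oymak and Soltanolkotabi (2020). The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative, so $K_1(c)=\sum_n\beta_nc^n$ with $\beta_n\ge0$. Each $\kappa_0(r_k)$ has constant term at least $1/2$. By (2), the coefficients of $K_1$ dominate those of $2^{1-L}c\,\kappa_0(c)$. The arcsine series then gives
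$$\beta_{\ge n}:=\sum_{n'\ge n}\beta_{n'}\gtrsim n^{-1/2}\qquad(n\ge1).$$

For $n\ge2\log(2m)/\gamma^2$, the matrix $(\langle x_j,x_{j'}\rangle^n)$ has off-diagonal entries of size at most $1/(2m)$. Its eigenvalues are therefore at least $1/2$. The lower powers are positive semidefinite. Summing over $n$ proves the bound on $\lambda_{\min}(G)$.

Let $\Phi_j=\bigoplus_n\sqrt{\beta_n}\,x_j^{\otimes n}$, and let $P$ project onto $\operatorname{span}\{\Phi_j:j\ne i\}$. Then $(L+1)q_i=\|(I-P)\Phi_i\|^2$. Let $Z$ be the part of $\Phi_i$ of degree at least $n$. It satisfies
$$\|Z\|^2=\langle Z,\Phi_i\rangle=\beta_{\ge n},\qquad |\langle Z,\Phi_j\rangle|\le\beta_{\ge n}e^{-n\gamma_i^2/2}\quad(j\ne i).$$
Hence $\|PZ\|\le\sqrt{m/\lambda_{\min}(G)}\,\beta_{\ge n}e^{-n\gamma_i^2/2}$. For some $n\lesssim\log(2m/\gamma)/\gamma_i^2$, this gives $\|PZ\|\|\Phi_i\|\le\beta_{\ge n}/2$. It follows that $\langle Z,(I-P)\Phi_i\rangle\ge\beta_{\ge n}/2$. By Cauchy–Schwarz, $(L+1)q_i\ge\beta_{\ge n}/4$, which is the lower bound.

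If the nearest neighbor $x_j$ has cosine $c\ge0$ with $x_i$, then (8) gives
$$(L+1)q_i\le\|\Phi_i-\Phi_j\|^2=2(K_1(1)-K_1(c))\lesssim\arccos c\lesssim\gamma_i.\qquad∎$$

### A.5 Coupling the Two Runs

In Appendices A.5–A.7, primes on weights and coefficients refer to the run on $S^{\setminus i}$. Put $Y_t=\theta_t-\theta_t'$.

**Lemma A.3.** *For algorithm (1), on $\mathcal G$,*
$$Y_t=\sum_{t'<t}b_{t',i}\,y_i\,(I-H_{t-1})\cdots(I-H_{t'+1})F_{t'}(x_i)+O(B^2\varepsilon).$$
*Each $H_t$ is a nonnegative combination of the matrices $F_t(x_j)F_t(x_j)^\top$ with $j\ne i$, and $\|I-H_t\|_{\rm op}\le1$. Moreover, $\sum_t\sum_{j\ne i}|b_{t,j}-b'_{t,j}|\lesssim B\alpha_i+\zeta$.*

*Proof.* Fix $j\in I_t\setminus\{i\}$ and write $F=F_t(x_j)$. The function
$$\psi(u)=\min\big\{-\eta\ell'(y_jf(\bar\theta_t,x_j)+u),\ C/\|F\|\big\}$$
is nonincreasing and $\eta$-Lipschitz, with values in $[0,\eta]$. Multiplying the second argument of the minimum by $1+O(\varepsilon)$ changes the minimum by $O(\eta\varepsilon)$. So (6) gives $b_{t,j}=\psi(y_j\langle F,\Delta_t\rangle)+O(\eta B\varepsilon)$, and likewise in the other run. Therefore
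$$b_{t,j}-b_{t,j}'=-\lambda_{t,j}\,y_j\langle F,Y_t\rangle+O(\eta B\varepsilon),\qquad0\le\lambda_{t,j}\le\eta.\tag{9}$$
Let $H_t=\sum_{j\in I_t\setminus\{i\}}\lambda_{t,j}F_t(x_j)F_t(x_j)^\top$. Its norm is at most $2\eta|I_t|(L+1)\le2$. The noise cancels between the runs, so
$$Y_{t+1}=(I-H_t)Y_t+b_{t,i}y_iF_t(x_i)+O(\eta|I_t|B\varepsilon).$$
Unrolling proves the first claim and shows that $\|Y_t\|\lesssim\alpha_i+B^2\varepsilon$. Summing (9) proves the last claim. ∎

### A.6 Proofs of Theorem 5.2 and Corollary 5.3

Work on $\mathcal G$. Write $F_j=\nabla f(\theta_0,x_j)$, and let $P$ project onto $\mathcal V=\operatorname{span}\{F_j:j\ne i\}$. By Lemma 5.4 and $m/\gamma\le N^{1/20}$, the Gram matrix $\hat G$ of the $F_j$ satisfies
$$\|\hat G-G\|_{\rm op}\lesssim mN^{-1/5}\lesssim N^{-1/7}\lambda_{\min}(G).$$
Consequently,
$$\|(I-P)F_i\|^2=(L+1)q_i+O(N^{-1/7}),\qquad\|PF_i\|^2=(L+1)(1-q_i)+O(N^{-1/7}).\tag{10}$$
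Also, (6) gives $\Gamma_i=y_i\langle F_i,Y_T\rangle+O(B\varepsilon)$.

**(a)** Each matrix product $\Pi$ in Lemma A.3 is a contraction that preserves $\mathcal V$ and fixes $\mathcal V^\perp$ pointwise. Thus
$$\big|\langle F_i,\Pi F_i\rangle-\|(I-P)F_i\|^2\big|\le\|PF_i\|^2 .$$
Since $b_{t,i}\ge0$, Lemma A.3 and (10) give $\Gamma_i=\chi_i(L+1)\alpha_i+O(\zeta)$ with $\chi_i\in[2q_i-1,1]$. Now apply (4).

**(b)** Old gradients are discounted by $1-\eta\lambda$ at each step, so the method has budget $m/\lambda\le B$. Consider the linearized objective
$$\sum_j\ell\big(y_jf(\theta_0,x_j)+y_j\langle F_j,\Delta\rangle\big)+\tfrac\lambda2\|\Delta\|^2 .$$
Its minimizer is $\Delta^*=\sum_j\alpha_j^*y_jF_j$, where $\alpha_j^*\in[0,1/\lambda]$ is $-\ell'/\lambda$ evaluated at the $j$th linearized margin.

A gradient step on this objective contracts by $1-\eta\lambda$. By (6), the true step differs from it by $O(\eta mB\varepsilon)$. Hence $\Delta_T=\Delta^*+O(B/N+B^2\varepsilon)$, and similarly in the other run. So (7) holds with coefficients $\alpha_j^*$ and error $O(\zeta)$. Appendix A.3 then gives $s_i=(L+1)\alpha_i^*+O(E_i)$.

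Subtract the formulas for the two minimizers and use that $\ell'$ is nondecreasing. Their difference $Y^*$ satisfies $(I+H)Y^*=\alpha_i^*y_iF_i$, where $H$ is a nonnegative combination of the $F_jF_j^\top$ with $j\ne i$. Since $I-P\preceq(I+H)^{-1}\preceq I$, the claim follows from (10).

**(c)** Let $\lambda_0=\lambda_{\min}(\hat G)\gtrsim\gamma/\sqrt{\log N}$. Let $e_t=(y_j-f(\theta_t,x_j))_j$, so that $\|e_0\|\lesssim\sqrt{m\log N}$. We show by induction that
$$\|e_t\|\le(1-\eta\lambda_0/2)^t\|e_0\|.$$
If this holds through time $t$, the coefficients used through $\theta_{t+1}$ have total size at most $2\sqrt m\|e_0\|/\lambda_0\le B$. Both $\theta_t$ and $\theta_{t+1}$ then lie in the ball of Lemma A.1(ii). Integrating the gradient between them gives
$$e_{t+1}=\big(I-\eta\hat G+O(\eta m\varepsilon)\big)e_t .$$
Since $m\varepsilon/\lambda_0\lesssim B\varepsilon/\log^{3/2}N=o(1)$, the induction closes. The method therefore has budget $B$, and $\|e_T\|\le1/N$. The same argument applies to the other run.

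Both runs fit each $z_j$ with $j\ne i$, so (6) gives $|\langle F_j,Y_T\rangle|\lesssim B\varepsilon$. Write $PF_i=\sum_{j\ne i}w_jF_j$. Then $\|w\|_1\lesssim\sqrt{m/\lambda_0}\le B$, so $|\langle PF_i,Y_T\rangle|\lesssim B^2\varepsilon$. On the other hand,
$$(I-P)Y_T=\alpha_iy_i(I-P)F_i+O(B\varepsilon).$$
By (10), $\Gamma_i=q_i(L+1)\alpha_i+O(\zeta)$. Apply (4). ∎

For Corollary 5.3, note that $s_i\ge-O(E_i)$ in (a) and (b), while $\chi_i$ is constant in (c). In every case, $\chi^-s_i-e\le\Gamma_i\le\chi^+s_i+e$ on $\mathcal G$ for some $e=O(E_i)$. Substitute this into $\mathrm{mem}(S,i)=\Pr[M_i>0]-\Pr[M_i>\Gamma_i]$. ∎

### A.7 Proofs of Theorem 5.6 and Corollary 5.7

We first bound the contribution of $\mathcal G^c$. Clipping gives $\|\Delta_T\|\le CmT\le N^2$ for every seed. If $\bar W^k$ are the layers of $\bar\theta_T$, then for $x\in X$,
$$|f(\theta_T,x)|\lesssim(\|\bar W^1x\|+N^2)\prod_{k\ge2}(\|\bar W^k\|_F+N^2).$$
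The right side has second moment $O(N^{4L+4})$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(1/N)$ to the expectation of any such value. The same holds for the data-free network, whose mean is zero by the symmetry of its last layer.

The batch $I_t$ is independent of $\theta_t$, so $\mathbb E[b_{t,i}\|\nabla f(\theta_t,x_i)\|]=pCU_t$. On $\mathcal G$, the gradient norm is $\sqrt{L+1}\,(1+O(\tau^2+\varepsilon))$. Therefore
$$\mathbb E[b_{t,i}\mathbf 1_{\mathcal G}]=\frac{pCU_t}{\sqrt{L+1}}\big(1+O(\tau^2+\varepsilon)\big)+O(N^{-10}),\qquad \mathbb E[b_{t,j}\mathbf 1_{\mathcal G}]\lesssim pC\ \text{ for all }j.\tag{11}$$
We also use $pCT=\mu\tau$ and $\sum_{t<T}(T-t)^{-1/2}\le2\sqrt T$.

**(a)** By (7), Lemma A.2(i) and (11), example $j$ contributes at most a constant times
$$\sum_{t<T}\frac{pC}{\max\{\sigma\sqrt{T-t},\operatorname{dist}(x,x_j)\}}\le\min\Big\{2\mu,\frac{\mu\tau}{\operatorname{dist}(x,x_j)}\Big\}.$$
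Sum over $j$.

**(b)** Subtract (7) for the two runs. The data-free term cancels. By Lemmas A.2(i) and A.3, the terms with $j\ne i$ contribute $O(B\alpha_i/\gamma_i+\zeta/h)$. On $\mathcal G$, the difference of the curvatures is therefore
$$\sum_tb_{t,i}\big(1+O(\tau^2)\big)\Psi(h,\sigma\sqrt{T-t})+O\Big(\frac{B\alpha_i}{\gamma_i}+\frac\zeta{h^2}\Big).$$
Take expectations using (11) and $\mathbb E[\alpha_i\mathbf 1_{\mathcal G}]\lesssim\mu\tau$. The relative error $\tau^2$ contributes $O(\mu\tau^2)$. Since $\Psi\lesssim1/h$ and $\alpha_i\le B$, the errors $\varepsilon$ and $N^{-10}$ contribute $O(\zeta/h^2)$. We obtain
$$\frac{pC}{\sqrt{L+1}}\sum_tU_t\,\Psi(h,\sigma\sqrt{T-t})+O\Big(\frac{B\mu\tau}{\gamma_i}+\frac\zeta{h^2}\Big).$$
With $\Psi(0,\cdot)$ in place of $\Psi(h,\cdot)$, the main term equals $c_L\bar U\mu$. Finally,
$$0\le\Psi(0,\nu)-\Psi(h,\nu)\lesssim\min\{1/\nu,\,h^2/\nu^3\},$$
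so the replacement costs at most a constant times
$$pC\int_0^\infty\min\Big\{\frac1{\sigma\sqrt t},\frac{h^2}{\sigma^3t^{3/2}}\Big\}\,dt=\frac{4pCh}{\sigma^2}=\frac{4\mu h}\tau .\qquad∎$$

For Corollary 5.7, (6) and Lemma A.3 give $|\Gamma_i|\lesssim\alpha_i+\zeta$ on $\mathcal G$. Taking expectations proves the first bound. In the stated regime, $\tau=CT/\mu$ is a fixed multiple of $1/m$. Hence $\mu\tau$, $h/\tau$, $B\tau/\gamma_i$ and $\zeta/h^2$ all tend to zero. ∎

### A.8 Proof of Theorem 5.5

We establish the analogues of Lemma A.1 and of (4). The exponent $c_0>0$ may decrease finitely many times during the proof.

*Forward pass.* Consider finitely many inputs near the training points. Given the earlier matrices, the coordinates of the products of $W^k$ form $N$ independent Gaussian vectors. Their covariance is the Gram matrix $\hat\Sigma$ of the vectors that $W^k$ multiplies. Write them as $\hat\Sigma^{1/2}\xi_n$ with fresh standard Gaussian $\xi_n$, and recall that $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}\le\|\hat\Sigma-\Sigma\|_{\rm op}^{1/2}$ for positive semidefinite matrices.

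Induction on $k$ and Bernstein's inequality now couple the $N$ channels to independent, identically distributed Gaussian vectors, with error $O(N^{-c_0})$ in every coordinate. For inputs $x,x'$, let $C_{ss'}$ be the limit of $\langle a_s(x),a_{s'}(x')\rangle$. The limiting covariance of $u_s(x)$ and $u_{s'}(x')$ is
$$\sum_{k(e)=k(e')}A_{se}A_{s'e'}C_{s(e)s(e')}.$$
Denote their correlation by $r_{ss'}$. For sites, $C_{ss'}$ equals $\kappa_1(r_{ss'})$ times the two standard deviations. The variances are positive, so only $O(N^{1-c_0})$ coordinates of $u_s$ lie within $O(N^{-c_0})$ of zero.

*Backward pass.* Let $\delta_s$ and $\delta_e$ be the derivatives of $f$ in $u_s$ and $w_e$. For output products, $\delta_e$ is constant. Otherwise,
$$\delta_e=\sum_sA_{se}\delta_s,\qquad\delta_s=\sqrt{2/N}\,D_s\sum_{s(e)=s}(W^{k(e)})^\top\delta_e .$$
Thus $\delta_e$ depends only on the forward pass and on matrices later than $W^{k(e)}$. Condition on the action of each hidden matrix on the span of the vectors it multiplies. These spans have bounded dimension, so the induction for (5) gives
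$$(W^{k(e)})^\top\delta_e=(\tilde W^{k(e)})^\top\delta_e+O(\sqrt{\log N})$$
in Euclidean norm whenever $s(e)$ is a site.

Let primes now denote quantities at $x'$. In $\langle\delta_s,\delta'_{s'}\rangle$, a term with $k(e)\ne k(e')$ is centered Gaussian in the earlier of the two fresh matrices, with variance $O(1/N)$. The remaining terms concentrate as before, so
$$\langle\delta_s,\delta'_{s'}\rangle=\kappa_0(r_{ss'})\sum_{\substack{s(e)=s,\ s(e')=s'\\k(e)=k(e')}}\langle\delta_e,\delta'_{e'}\rangle+O(N^{-c_0}).$$
The tangent kernel is $\sum_{k(e)=k(e')}\langle\delta_e,\delta_{e'}'\rangle\langle a_{s(e)},a'_{s(e')}\rangle$. It therefore converges at rate $N^{-c_0}$ to $K(x,x')$, which is a polynomial with nonnegative coefficients in the $C_{ss'}$ and the $\kappa_0(r_{ss'})$.

Take $c_0\le1/3$. A perturbation of norm $O(B)$ changes $O(N^{1-c_0}+B^2N^{2c_0})$ signs. The perturbation step of Lemma A.1 then gives (6) with $\varepsilon=BN^{-c_0}$, after decreasing $c_0$.

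*The cusp.* Let $x=x_i+t'v$ and $x'=x_i+tv$ with $|t|,|t'|\le h$. We show by induction along the circuit that each $C_{ss'}$ and $r_{ss'}$ is a quadratic polynomial in $(t,t')$ up to $O(h^3)$. This is exact for patches. For sites $s\ne s'$, genericity keeps $r_{ss'}$ in the range where $\kappa_1$ is smooth. For $s=s'$, we have $r_{ss}\le1$ with equality at the origin. Hence $1-r_{ss}=O(h^2)$ and $\kappa_1(r_{ss})=r_{ss}+O(h^3)$, which completes the induction.

Taking second differences in both variables annihilates quadratic polynomials. The second difference of $f(\theta_0,\cdot)$ therefore has conditional variance $O(h^3+N^{-c_0})$.

Now set $t'=0$ and write $1-r_{ss}=\vartheta_s^2t^2/2+O(|t|^3)$ with $\vartheta_s\ge0$. Then $\kappa_0(r_{ss})=1-\vartheta_s|t|/\pi+O(|t|^{3/2})$. All other arguments of the polynomial $K$ are affine in $t$ up to $O(t^2)$. By genericity, the same is true of all arguments of $K(x_j,x_i+tv)$ for $j\ne i$. Thus
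$$K(x_j,x_i+hv)+K(x_j,x_i-hv)-2K(x_j,x_i)=-2\Lambda_ih\,\mathbf 1[j=i]+O(h^{3/2}),\tag{12}$$
where
$$\Lambda_i=\frac1\pi\sum_s\vartheta_s\,\frac{\partial K}{\partial\kappa_0(r_{ss})}\Big|_{x=x'=x_i}.$$

Every summand is nonnegative. By the condition on $v$, some first-layer site has $\vartheta_s>0$. Its partial derivative is positive, because following one path from a nonzero patch through $s$ to the output in both copies of the network gives a positive monomial. So $\Lambda_i>0$.

If $Gw=0$, then $\sum_jw_jK(x_j,\cdot)=0$ because $K$ is positive semidefinite, and (12) forces $w=0$. Hence $G$ is positive definite and $q_i>0$.

Combining (6), (12) and the variance bound gives $s_i=G_{ii}\alpha_i+O(E_i)$. Appendices A.5 and A.6 use only this identity, (6), and the convergence of $\hat G$ to a positive definite $G$. They now give the theorem, with $G_{ii}$ in place of $L+1$ in (10). ∎
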